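\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\renewcommand{\P}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\renewcommand{\d}{{\rm d}}
\newcommand{\e}{{\rm e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bin}{{\rm Bin}}
\newcommand{\Poi}{{\rm Poi}}
\newcommand{\Id}{{\rm Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\yield}{yield}
\numberwithin{equation}{section}

\begin{document}
\title[Bad events in slotted ALOHA at maximal throughput]{Bad events in slotted ALOHA at maximal throughput:\\ the optimal order of decay for large thresholds}
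\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider slotted ALOHA with $N$ slots and $bN$ participants, where the messages in a slot are delivered if and only if there are at most $\kappa$ of them. K\"onig and Kwofie found the large deviations of the throughput for two access rules. We ask how rare a loss of throughput can be made by any rule that keeps the maximal mean throughput and in which the participants draw their sets of slots independently from a common distribution, without feedback.

Let $N\to\infty$ first, and let $\kappa$ be large. If $b$ is at most a small multiple of $\sqrt{\kappa\log\kappa}$, for example if $b$ is fixed, then the best exponential rate of the probability of at most $\sigma\kappa N$ deliveries has order $\kappa$ for $0<\sigma<\frac1{\e+1}$, order $\sqrt\kappa\,(\log\kappa)^{3/2}$ for $\frac1{\e+1}<\sigma<\frac1\e$, and order $\log\kappa$ for $\frac1\e<\sigma<1$. If $b$ is at least a large multiple of $\sqrt{\kappa\log\kappa}$, then the order is $\log\kappa$ throughout. All constants depend only on $\sigma$. At maximal throughput, neither of the two rules of K\"onig and Kwofie exceeds the order $\log\kappa$. Our constructions use Feige's inequality with its recently proved sharp constant. Our lower bounds use changes of measure and a covariance dichotomy for random vectors.
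\end{abstract}

\maketitle

\section{Introduction and main results}

\subsection{Introduction}\label{sec-Intro}

In slotted ALOHA, many transmitters share a medium without coordinating. Each of them decides at random in which time slots to send. In the {\em interference-based} model, a slot delivers all of its messages if their number is at most a threshold $\kappa$, and none otherwise. For large $\kappa$, the mean throughput is maximal when the expected number of attempts per slot is just below $\kappa$. This operating point is fragile, since a small relative increase in the number of attempts destroys every message in a slot.

K\"onig and Kwofie \cite{KK23} quantified the probabilities of such bad events for a local and a global access rule. The two rules have the same mean throughput but different rate functions. Hence the dependence between the decisions of {\em one} participant in different slots influences reliability, even though it has no effect on the mean. This raises the question how much can be gained by choosing that dependence in the best possible way.

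We answer this question up to constant factors, for large $\kappa$ and at maximal mean throughput. We admit every rule in which the participants act independently, follow the same instructions and receive no feedback. The answer depends on the fraction $\sigma$ of the capacity $\kappa$ that is to be protected. Our contributions are:
\begin{enumerate}
\item[(a)] lower bounds for the probability of low throughput that hold for all these rules, with rates of order $\kappa$, $\sqrt\kappa\,(\log\kappa)^{3/2}$ and $\log\kappa$ in three ranges of $\sigma$, separated by $\frac1{\e+1}$ and $\frac1\e$;
\item[(b)] rules that attain these three orders if the number of participants per slot is at most a small multiple of $\sqrt{\kappa\log\kappa}$;
\item[(c)] a proof that this condition on the number of participants is sharp up to a constant factor.
\end{enumerate}
The rates in \cite{KK23} are $O(\log\kappa)$ at maximal throughput. Under the condition in (b), they can therefore be improved by an unbounded factor for $\sigma<1/\e$. For $\sigma>1/\e$, the local rule already has the optimal order.

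Sections~\ref{sec-Model} and~\ref{sec-Quantities} set up the model and the question, Section~\ref{sec-Results} states the results, and Section~\ref{sec-Literature} relates them to earlier work. The rules are constructed in Section~\ref{sec-Upper}, and the lower bounds are derived in Section~\ref{sec-Lower}.

\subsection{Description of the model}\label{sec-Model}

Fix $b\in(0,\infty)$ and $\kappa\in\N$. There are $N$ slots, indexed by $[N]=\{1,\dots,N\}$, and $n=\lfloor bN\rfloor$ participants. As in \cite{KK23}, no participant runs out of messages. A {\em pattern} is a vector $T\in\{0,1\}^N$, whose ones mark the slots in which a participant sends a message.

\medskip\noindent{\bf Access rules.} An {\em access rule} is a sequence $(\nu_N)_{N\in\N}$ of probability measures on $\{0,1\}^N$. The patterns $T_1,\dots,T_n$ of the participants are independent with law $\nu_N$. The rule may depend on $b$ and $\kappa$. The rules of \cite{KK23} are the following two examples.
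\begin{itemize}
\item[(L)] {\em Local rule:} the entries of $T$ are independent Bernoulli variables with parameter $p/N$.
\item[(G)] {\em Global rule:} with probability $p\le1$, the pattern $T$ has a single one at a uniformly chosen place; otherwise $T=0$.
\end{itemize}

\medskip\noindent{\bf Success rule.} The numbers of attempts in the slots form the vector $Z=T_1+\dots+T_n$. The $Z_j$ attempts in slot $j$ succeed if $Z_j\le\kappa$ and fail otherwise. This is Scenario (IB) of \cite{KK23}.

\subsection{Quantities and questions of interest}\label{sec-Quantities}

The number of delivered messages is
$$
S_N=\sum_{j\in[N]}Z_j\1\{Z_j\le\kappa\}.
$$
Write $\Poi_a$ for the Poisson distribution with mean $a$, and put $s(a)=a\,\Poi_a([0,\kappa-1])$. This function has a unique maximizer $a_*$, and we put $s_*=s(a_*)$. Every access rule satisfies $\limsup_{N\to\infty}\E[S_N]/N\le s_*$, and $s_*\sim\kappa$ as $\kappa\to\infty$; see Lemma~\ref{lem-load}. We call an access rule {\em efficient} if
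$$
\lim_{N\to\infty}\frac1N\E[S_N]=s_*.
$$
Rules (L) and (G) are efficient precisely for $p=a_*/b$, which for (G) requires $b\ge a_*$.

For $\sigma\in(0,1)$, our bad event is $\{S_N\le\sigma\kappa N\}$. We want to know how fast its probability can decay in $N$ under an efficient rule.

\subsection{Our results}\label{sec-Results}

The answer is expressed by the function
\begin{equation}\label{psidef}
\psi_\sigma(\kappa)=\begin{cases}
\kappa&\text{if }0<\sigma<\frac1{\e+1},\\[2pt]
\sqrt\kappa\,(\log\kappa)^{3/2}&\text{if }\frac1{\e+1}<\sigma<\frac1\e,\\[2pt]
\log\kappa&\text{if }\frac1\e<\sigma<1.
\end{cases}
\end{equation}
In the three theorems below, the constants $c,C,\kappa_0\in(0,\infty)$ depend only on $\sigma$.

\subsubsection{Lower bounds for all efficient rules}

We begin with the limits to any improvement.

\begin{theorem}[Lower bounds]\label{thm-lower}
Let $\sigma\in(0,1)\setminus\{\frac1{\e+1},\frac1\e\}$. There are $C$ and $\kappa_0$ such that, for all $\kappa\ge\kappa_0$ and all $b>0$, every efficient access rule satisfies
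$$
\liminf_{N\to\infty}\frac1N\log\P(S_N\le\sigma\kappa N)\ge-C\psi_\sigma(\kappa).
$$
\end{theorem}

We prove this in Sections~\ref{sec-tilts}--\ref{sec-middle}.

\subsubsection{Rules that attain the bounds}

All three orders are attained if $b$ is not too large, in particular if $b$ is fixed.

\begin{theorem}[Matching rules]\label{thm-upper}
Let $\sigma\in(0,1)\setminus\{\frac1{\e+1},\frac1\e\}$. There are $c$ and $\kappa_0$ such that, for all $\kappa\ge\kappa_0$ and all $0<b\le c\sqrt{\kappa\log\kappa}$, some efficient access rule satisfies
$$
\limsup_{N\to\infty}\frac1N\log\P(S_N\le\sigma\kappa N)\le-c\,\psi_\sigma(\kappa).
$$
\end{theorem}

The three rules are given in Sections~\ref{sec-load}, \ref{sec-frames} and~\ref{sec-twoblocks}.

\begin{remark}[Origin of the two thresholds]\label{rem-thresholds}
Here is an informal description of the new rules. Each participant draws a label, and each slot is open to a fixed list of labels. There are far fewer labels than slots, so the numbers of attempts in the slots cannot be varied freely. By Feige's inequality, a fraction of about $1/\e$ of the slots escapes overload {\em whatever} labels are drawn. The throughput can fall below $\kappa/\e$ only if a positive fraction $h$ of the participants crowds onto very few labels, and it is then still at least about $(1-h)\kappa/\e$.

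Such crowding can be turned to advantage. Reserve a fraction $\xi$ of the slots, and let only a small part of their traffic be governed by the labels. Crowding takes load off a fraction of at least about $h$ of the reserved slots, which then become very hard to overload. The protected fraction of the capacity is thus about $(1-\xi)(1-h)/\e+\xi h$. For $\xi=\frac1{\e+1}$, this equals $\frac1{\e+1}$ for every $h$. Theorem~\ref{thm-lower} shows that no other mechanism improves either threshold.
\hfill$\Diamond$
\end{remark}

\subsubsection{Many participants, and the rules {\rm(L)} and {\rm(G)}}

The restriction on $b$ in Theorem~\ref{thm-upper} has the correct order.

\begin{theorem}[Logarithmic rates]\label{thm-many}
Let $\sigma\in(0,1)$. There are $c$, $C$ and $\kappa_0$ such that the following holds for all $\kappa\ge\kappa_0$.
\begin{enumerate}
\item[(i)] If $b\ge C\sqrt{\kappa\log\kappa}$, then every efficient access rule satisfies
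$$
\liminf_{N\to\infty}\frac1N\log\P(S_N\le\sigma\kappa N)\ge-C\log\kappa.
$$
\item[(ii)] For every $b>0$, Rule {\rm(L)} with $p=a_*/b$ satisfies, for all large $N$,
$$
\kappa^{-CN}\le\P(S_N\le\sigma\kappa N)\le\kappa^{-cN}.
$$
\end{enumerate}
\end{theorem}

Part (i) is proved in Section~\ref{sec-many} and part (ii) in Section~\ref{sec-load}.

\begin{remark}[The global rule]
Since $a_*\sim\kappa$, part (i) applies to Rule (G) whenever this rule is efficient and $\kappa$ is large. So the advantage of (G) over (L) that is pointed out in \cite{KK23} changes the rate of our bad event by at most a bounded factor.
\hfill$\Diamond$
\end{remark}

\begin{remark}[What is not determined]
We do not determine the leading constants, the order at $\sigma=\frac1{\e+1}$ and $\sigma=\frac1\e$, or the transition inside the window $b\asymp\sqrt{\kappa\log\kappa}$. The lists of labels are obtained by a probabilistic existence argument, and we make no claim for moderate values of $\kappa$.
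\hfill$\Diamond$
\end{remark}

\subsection{Literature remarks}\label{sec-Literature}

The closest work is \cite{KK23}, which contains large-deviation principles for (L) and (G) and the characterization of $a_*$. Continuous-time protocols are treated in \cite{KS22}. ALOHA with the reception of several messages per slot goes back to \cite{GVS88}. We know of no earlier result on the best rate over all efficient access rules.

Structured patterns are familiar from the theory of protocol sequences \cite{MM85}; see \cite{ZLSW14,SLZM26} for thresholds $\kappa>1$. There each participant is assigned a sequence of its own, and the uncertainty lies in the time shifts. Our participants are synchronized but indistinguishable. They share one codebook, as in unsourced multiple access \cite{LP24}, and the receiver treats each slot separately.

Feige \cite{F06} proved inequality \eqref{Feige} below with $1/13$ in place of $1/\e$ and conjectured the sharp constant. The conjecture was proved in the preprints \cite{FHW26,NW26}, building on \cite{VT26}; see also \cite{L26}. We use it only for Theorem~\ref{thm-upper}. With the constant $1/13$, our constructions still give the order $\sqrt\kappa\,(\log\kappa)^{3/2}$ for $\sigma<1/13$ and the order $\kappa$ for $\sigma<1/14$. The idea of applying such inequalities to the weights of randomly chosen vertices of a hypergraph comes from \cite{AHS12,AFH12}.

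Proposition~\ref{prop-dichotomy}, our main tool in the middle range of $\sigma$, is in the spirit of Eldan's decomposition theorem \cite{E18}, in which a weak Gaussian observation reduces covariances at a small price in entropy. Its second alternative, a negatively correlated coupling, is related to Fathi's symmetrized transport inequality \cite{F18}. The proof uses the classical entropic (Schr\"odinger) coupling and a standard additivity argument for matrix entropy; compare \cite{CT14}. The weights in Section~\ref{sec-many} are a variational form of outlier removal \cite{DV04}.

\section{Proofs of the upper bounds}\label{sec-Upper}

In the rest of the paper we write
$$
\eps=\sqrt{\frac{\log\kappa}\kappa}.
$$
The three values in \eqref{psidef} are then $\kappa$, $\eps\kappa\log\kappa$ and $\eps^2\kappa$. Parameters are chosen in the following order: first a small $\eta\in(0,\frac1{10})$ depending on $\sigma$, then a large $\kappa$ depending on $\sigma$ and $\eta$, and finally a large $N$, which may depend on everything else. The constants in $O(\eta)$ are absolute.

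\subsection{The optimal load and Rule (L)}\label{sec-load}

The uniqueness of $a_*$ in the next lemma is from \cite{KK23}; we include the short argument.

\begin{lemma}\label{lem-load}
The function $s$ has a unique maximizer $a_*$. Every access rule satisfies $\limsup_{N}\E[S_N]/N\le s_*$. It is efficient if and only if, for every $\delta>0$, all but $o(N)$ slots satisfy $|\E Z_j-a_*|\le\delta$. For large $\kappa$,
\begin{equation}\label{astar}
(1-2\eps)\kappa<s_*\le a_*<(1-\tfrac\eps2)\kappa
\qquad\text{and}\qquad
\frac1{2\kappa}<\Poi_{a_*}((\kappa,\infty))<2\eps.
\end{equation}
\end{lemma}

\begin{proof}
We have $s'(a)=\Poi_a([0,\kappa-1])-\kappa\,\Poi_a(\kappa)$, and $s'(a)/\Poi_a(\kappa)$ decreases strictly from $\infty$ to $-\kappa$. This gives uniqueness. If $\E Z_j=a$, then $Z_j$ has law $\Bin_{n,a/n}$. The expectation of $Z_j\1\{Z_j\le\kappa\}$ differs from $s(a)$ by $o(1)$, uniformly in $a\in[0,n]$: use the Poisson approximation on compact sets, and Chebyshev's inequality for large $a$. Since $s$ is continuous and vanishes at infinity, the two assertions on access rules follow.

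The Chernoff bound $\Poi_a([\kappa,\infty))\le\e^{-(\kappa-a)^2/(2\kappa)}$ at $a=(1-\eps)\kappa$ gives
$$
a_*\ge s_*\ge(1-\eps)(1-\kappa^{-1/2})\kappa>(1-2\eps)\kappa.
$$
As $s_*\le\kappa\,\Poi_{a_*}([0,\kappa])$, we obtain $\Poi_{a_*}((\kappa,\infty))<2\eps$. If we had $a_*\ge(1-\eps/2)\kappa$, then this tail would be at least $\kappa^{-1/8-o(1)}$ by the Berry--Esseen theorem, a contradiction. Finally, $s'(a_*)=0$ implies $\Poi_{a_*}(\kappa+1)=s_*/(\kappa(\kappa+1))>1/(2\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-many}(ii)]
Under Rule (L), the $Z_j$ are i.i.d., and their law tends to $\Poi_{a_*}$. By \eqref{astar}, all slots are overloaded with probability at least $(2\kappa)^{-N}$. By \eqref{astar} and Chebyshev's inequality, $\P(Z_j\notin[\sqrt\sigma\kappa,\kappa])\le3\eps$. If $S_N\le\sigma\kappa N$, then at least $(1-\sqrt\sigma)N$ of the $Z_j$ lie outside this interval, which has probability at most $2^N(3\eps)^{(1-\sqrt\sigma)N}$.
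\end{proof}

This also proves Theorem~\ref{thm-upper} for $\sigma>1/\e$.

\subsection{Labels and tuples}\label{sec-labels}

We use Feige's inequality in the form proved in \cite[Theorem~1.1]{FHW26} and \cite[Theorem~1.3]{NW26}: if $\zeta_1,\dots,\zeta_d$ are independent non-negative random variables with the same mean $\beta>0$, then
\begin{equation}\label{Feige}
\P\big(\zeta_1+\dots+\zeta_d<(d+1)\beta\big)\ge\frac1\e.
\end{equation}
Put
$$
d=\lceil4/\eps\rceil,\qquad d'=\lceil\eta^4d\rceil,\qquad M=\lceil nd/a_*\rceil,\qquad\beta=n/M.
$$
Then $d\beta\le a_*$, and $d\beta\to a_*$ as $N\to\infty$. By \eqref{astar},
\begin{equation}\label{parameters}
(1-\eta)\kappa\le d\beta\le(d+1)\beta\le\kappa,\qquad
\tfrac12\eta^4\kappa\le d'\beta\le2\eta^4\kappa,\qquad
M\le\frac{5bN}{\eps\kappa}\le n.
\end{equation}
The elements of $[M]$ are called {\em labels}. Suppose that every participant holds one label, and let $z_i$ be the number of those holding label $i$. Call $i$ {\em heavy} if $z_i>\eta^3\kappa$, and let $h(z)\in[0,1]$ be the fraction of the participants whose label is heavy. For a given vector $z\in\R^M$, let $\zeta_1,\zeta_2,\dots$ be the values of $z$ at independent uniformly chosen labels.

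\begin{lemma}\label{lem-sums}
For every $z\in\N_0^M$ with $\sum_iz_i=n$, and with $h=h(z)$,
\begin{align}
\P\big((1-h-2\eta)\kappa\le\zeta_1+\dots+\zeta_d\le\kappa\big)&\ge\tfrac1\e-\eta,\label{longsum}\\
\P\big(\zeta_1+\dots+\zeta_{d'}\le(1-\eta)d'\beta\big)&\ge h-4\eta.\label{shortsum}
\end{align}
\end{lemma}

\begin{proof}
The $\zeta_i$ have mean $\beta$, and the truncated variables $\bar\zeta_i=\zeta_i\1\{\zeta_i\le\eta^3\kappa\}$ have mean $(1-h)\beta$. The sum $\bar\zeta_1+\dots+\bar\zeta_d$ has mean at least $(1-h-\eta)\kappa$ and variance at most $d\beta\eta^3\kappa\le\eta^3\kappa^2$. Hence it is below $(1-h-2\eta)\kappa$ with probability at most $\eta$. Together with \eqref{Feige} and \eqref{parameters}, this gives \eqref{longsum}.

By Markov's inequality, $\zeta_i\ne\bar\zeta_i$ for some $i\le d'$ with probability at most $d'\beta/(\eta^3\kappa)\le2\eta$. Likewise, $\bar\zeta_1+\dots+\bar\zeta_{d'}>(1-\eta)d'\beta$ with probability at most $(1-h)/(1-\eta)\le1-h+2\eta$. This gives \eqref{shortsum}.
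\end{proof}

We now replace the random labels by a fixed list of tuples that works for all $z$ at once. It is essential that the constant $C_\eta$ does not depend on the length of the tuples.

\begin{lemma}\label{lem-list}
There is $C_\eta<\infty$ such that, for all $r,M\in\N$ and $k\ge C_\eta M$, there is a list of $k$ tuples in $[M]^r$ with the following properties.
\begin{enumerate}
\item[(a)] A fraction of at most $4r^2/M$ of the tuples has a repeated entry.
\item[(b)] For every $z\in\R^M$ and every interval $I$, the fraction of the tuples $(i_1,\dots,i_r)$ in the list with $z_{i_1}+\dots+z_{i_r}\in I$ differs from $\P(\zeta_1+\dots+\zeta_r\in I)$ by at most $\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the tuples independently and uniformly. By Markov's inequality, (a) holds with probability at least $3/4$. Identify a tuple with its vector of multiplicities in $\R^M$. The sets $\{z_{i_1}+\dots+z_{i_r}\le y\}$ are then half-spaces, so they form a class of Vapnik--Chervonenkis dimension at most $M+1$. For such a class, the expected largest deviation of the empirical measure of $k$ independent points from their law is at most an absolute constant times $\sqrt{M/k}$; see \cite[Section~8.3]{V18}. If $C_\eta$ is large, this deviation is at most $\eta/2$ with probability at least $3/4$, which implies (b).
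\end{proof}

We will attach the tuples of such a list to $k$ slots, with $r=d$ or $r=d'$. A slot whose tuple has a repeated entry is left unused. This concerns $o(k)$ slots as $N\to\infty$, and in particular at most $\eta k$. In the next two sections we assume that
\begin{equation}\label{bsmall}
b\le\frac{\eps\kappa}{20C_\eta}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm-upper} for $\frac1{\e+1}<\sigma<\frac1\e$}\label{sec-frames}

Choose $\eta$ and $\delta>0$ such that $\sigma_1=(1-3\eta)(\frac1\e-3\eta)$ satisfies $(1-\delta)\sigma_1>\sigma$. Divide the slots into $F=\lfloor\eps\kappa/(6C_\eta b)\rfloor$ frames of length $k=\lfloor N/F\rfloor$, and leave the fewer than $F$ remaining slots unused. The number $F$ does not depend on $N$. By \eqref{parameters} and \eqref{bsmall}, we have $k\ge C_\eta M$ and $Fb\ge\eps\kappa/(12C_\eta)$. Attach a list of $d$-tuples from Lemma~\ref{lem-list} to the slots of each frame.

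\medskip\noindent{\bf The rule.} In each frame, each participant draws a new uniform label and sends in those used slots of the frame whose tuple contains this label.
\medskip

Every used slot has $\E Z_j=d\beta\to a_*$, so the rule is efficient by Lemma~\ref{lem-load}. Call a frame {\em crowded} if its vector $z$ satisfies $h(z)>\eta$. By \eqref{longsum} and Lemma~\ref{lem-list}, a frame that is not crowded delivers at least $\sigma_1\kappa k$ messages.

There are at most $n/(\eta^3\kappa)\le\eps\eta^{-3}M$ heavy labels. In a crowded frame, some set of more than $\eta n$ participants has therefore drawn all its labels from some set of at most $\eps\eta^{-3}M$ labels. A union bound over both sets shows that this has probability at most
$$
2^n2^M(\eps\eta^{-3})^{\eta n}\le\kappa^{-\eta n/3}.
$$
If $S_N\le\sigma\kappa N$ and $N$ is large, then at least $\delta F$ frames are crowded. The frames are independent, so this has probability at most $2^F\kappa^{-\eta\delta Fn/3}$. Hence
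$$
\limsup_{N\to\infty}\frac1N\log\P(S_N\le\sigma\kappa N)\le-\frac{\eta\delta}{3}Fb\log\kappa\le-\frac{\eta\delta}{36C_\eta}\,\eps\kappa\log\kappa,
$$
as claimed.\qed

\subsection{Proof of Theorem~\ref{thm-upper} for $\sigma<\frac1{\e+1}$}\label{sec-twoblocks}

Put $\xi=\frac1{\e+1}$. Divide the slots into a first block of $k_1=\lfloor(1-\xi)N\rfloor$ slots and a second block of $k_2=N-k_1$ slots. Both numbers are at least $N/4\ge C_\eta M$. Using Lemma~\ref{lem-list}, attach $d$-tuples to the first block and $d'$-tuples to the second.

\medskip\noindent{\bf The rule.} Each participant draws one uniform label and sends in all used slots, of either block, whose tuple contains this label. In each of the other used slots of the second block, it sends independently with probability $p'=(a_*-d'\beta)/n$.
\medskip

A used slot has $\E Z_j=d\beta$ in the first block and $\E Z_j=d'\beta+(n-d'\beta)p'$ in the second. Both tend to $a_*$, so the rule is efficient.

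We condition on an arbitrary outcome of the labels and write $h=h(z)$. By \eqref{longsum} and Lemma~\ref{lem-list}, the first block delivers at least $(1-h-2\eta)(\frac1\e-3\eta)\kappa k_1$ messages.

For a used slot $j$ of the second block, let $L_j$ be the number of participants whose label lies in its tuple. Call the slot {\em relieved} if $L_j\le(1-\eta)d'\beta$. By \eqref{shortsum} and Lemma~\ref{lem-list}, at least $(h-6\eta)k_2$ slots are relieved. Given the labels, the variables $Z_j-L_j$ are independent with laws $\Bin_{n-L_j,p'}$. For a relieved slot, the conditional mean of $Z_j$ is
$$
a_*-d'\beta+(1-p')L_j\in\big[a_*-d'\beta,\ a_*-\eta d'\beta\big]\subset\big[(1-2\eta)\kappa,\ (1-\tfrac12\eta^5)\kappa\big].
$$
By Bernstein's inequality, $Z_j\notin[(1-3\eta)\kappa,\kappa]$ has conditional probability at most $2\e^{-c_1\kappa}$, where $c_1>0$ depends only on $\eta$. Outside an event of conditional probability at most $2^N(2\e^{-c_1\kappa})^{\eta N}$, this happens in at most $\eta N$ relieved slots. In that case
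$$
\frac{S_N}{\kappa N}\ge(1-\xi)\frac{1-h}\e+\xi h-O(\eta)=\frac1{\e+1}-O(\eta),
$$
which exceeds $\sigma$ if $\eta$ is small. The bound is uniform in the labels. Hence $\P(S_N\le\sigma\kappa N)\le\e^{-c_1\eta\kappa N/2}$ for large $\kappa$, and the proof of Theorem~\ref{thm-upper} is complete.\qed

\section{Proofs of the lower bounds}\label{sec-Lower}

We write $H(\cdot|\cdot)$ for relative entropy, $I(\cdot\,;\cdot)$ for mutual information, $|\cdot|$ for the Euclidean norm, and $\Var X=\E|X-\E X|^2$ for a random vector $X$. Besides convexity and the data processing inequality, we use two standard facts \cite{CT06}. If $A_1,\dots,A_\ell$ are independent, then
\begin{equation}\label{superadd}
\sum_{i\le\ell}I(A_i;Y)\le I(A_1,\dots,A_\ell;Y).
\end{equation}
If $G$ is a Gaussian vector with covariance $\gamma\,\Id$, independent of $A$, then
\begin{equation}\label{channel}
I(A;A+G)\le\frac{\Var A}{2\gamma}.
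\end{equation}

\subsection{A change of measure}\label{sec-tilts}

For a probability measure $\mu$ on $\{0,1\}^N$, define its {\em load vector}
$$
x(\mu)=\frac n\kappa\int T\,\mu(\d T)\in[0,\infty)^N.
$$
Fix an efficient rule, and abbreviate $\nu=\nu_N$ and $x=x(\nu)$. By Lemma~\ref{lem-load}, all but $o(N)$ slots satisfy $x_j\in[1-2\eps,1]$. The other slots contribute $o(N)$ to $S_N$. We delete them, denote the number of remaining slots again by $N$, and absorb the error by slightly decreasing $\sigma$ within its open interval. So we may assume that
\begin{equation}\label{loads}
1-2\eps\le x_j\le1\quad\text{for all }j\in[N],\qquad n/N\to b.
\end{equation}
Let $J$ be a uniformly chosen slot, independent of everything else. A {\em tilt} is a random probability measure $\mu\ll\nu$. We define
$$
\cost(\mu)=\frac nN\,\E H(\mu|\nu),\qquad
\yield(\mu)=\E\big[x_J(\mu)\1\{x_J(\mu)\le1+\eps\}\big].
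$$
The cost is convex in $\mu$. In particular, it does not increase when $\mu$ is replaced by a conditional expectation.

\begin{lemma}\label{lem-change}
Let $\delta>0$ and $\log\kappa\ge2/\delta$. If a tilt $\mu$ satisfies $\yield(\mu)\le\sigma-2\delta$, then
$$
\log\P(S_N\le\sigma\kappa N)\ge-\frac{N\cost(\mu)+\log2}\delta.
$$
\end{lemma}

\begin{proof}
Let $\mathbb Q=\E[\mu^{\otimes n}]$, so that $H(\mathbb Q|\nu^{\otimes n})\le N\cost(\mu)$. Under $\mu^{\otimes n}$, the variable $Z_j$ is binomial with mean $\kappa x_j(\mu)$. If $x_j(\mu)>1+\eps$, then Chebyshev's inequality bounds the probability of $Z_j\le\kappa$ by $(1+\eps)/(\kappa\eps^2)\le\delta$. Hence the $\mathbb Q$-expectation of $S_N/(\kappa N)$ is at most $\yield(\mu)+\delta\le\sigma-\delta$. By Markov's inequality, the event $B=\{S_N\le\sigma\kappa N\}$ has $\mathbb Q(B)\ge\delta$. Data processing gives $H(\mathbb Q|\nu^{\otimes n})\ge-\mathbb Q(B)\log\P(B)-\log2$, and the claim follows.
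\end{proof}

It remains to construct tilts of small yield and small cost.

\subsection{Samples, and proof of Theorem~\ref{thm-lower} for $\sigma<\frac1{\e+1}$}\label{sec-samples}

Nothing is known about the structure of $\nu$, so we build the tilts from patterns drawn from $\nu$ itself. Let $T_1,\dots,T_\ell$ be independent with law $\nu$. We call
$$
X=V(T_1+\dots+T_\ell),\qquad V=\frac n{\kappa\ell},
$$
a {\em sample of height $V$}. By choosing $\ell$, we can place $V$ in any given subinterval of $(0,\infty)$ of positive length once $N$ is large. The coordinates of $X$ are multiples of $V$, and \eqref{loads} implies
\begin{equation}\label{sample}
\E X=x,\qquad\Var X\le VN,\qquad\P(X_j>0)\le\frac1V,\qquad\P(X_j=0)\le\e^{-(1-2\eps)/V}.
\end{equation}
Let $Y$ be an {\em observation} of $X$, that is, a random variable that is conditionally independent of $T_1,\dots,T_\ell$ given $X$. Denote by $\pi_Y$ the conditional law of $T_1$ given $Y$. By symmetry, it is also the conditional law of every other $T_i$. Since $\E H(\pi_Y|\nu)=I(T_1;Y)$, inequality \eqref{superadd} yields
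\begin{equation}\label{posterior}
x(\pi_Y)=\E[X|Y],\qquad\cost(\pi_Y)\le\frac{\kappa V}N\,I(X;Y).
\end{equation}

Now take $V\in[2,3]$ and $Y=X$. Every coordinate of $x(\pi_X)=X$ is zero or at least two, so $\yield(\pi_X)=0$. Each $X_j/V$ is $\N_0$-valued with mean at most one, and thus has entropy at most $2\log2$. Hence $\cost(\pi_X)\le6\kappa$. Lemma~\ref{lem-change} gives the bound $-C\kappa$ for every $\sigma>0$.\qed

\subsection{Proof of Theorem~\ref{thm-lower} for $\sigma>\frac1\e$}\label{sec-plus}

The next lemma says that a small step of the load vector {\em towards} a sample has quadratic cost.

\begin{lemma}\label{lem-plus}
Let $X$ be a sample of height $V$, and let $m\in\N$ and $\tau>0$. There is a tilt $\mu^+$, which is a function of $X$, such that
$$
x(\mu^+)=x+\frac1m(X-x+R),\qquad\E|R|^2\le\tau^2N,\qquad\cost(\mu^+)\le\frac{\kappa V^2}{2\tau^2m^2}.
$$
\end{lemma}

\begin{proof}
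Let $X^{(1)}=X,X^{(2)},\dots,X^{(m)}$ be independent copies of $X$. Their average $\bar X$ is a sample made of $m\ell$ patterns. Put $Y=\bar X+G$, where $G$ is an independent centred Gaussian vector with covariance $(\tau^2/m)\Id$. Form $\pi_Y$ for the sample $\bar X$, and let $\mu^+=\E[\pi_Y|X]$.

With $\widehat G=\E[G|Y]$ we have $x(\pi_Y)=Y-\widehat G$. Conditioning on $X$ gives the formula for $x(\mu^+)$, with $R=-m\,\E[\widehat G|X]$. The vectors $\E[\widehat G|X^{(i)}]$ have the same law. They are the projections of the centred vector $\widehat G$ onto the mutually orthogonal spaces of centred functions of $X^{(i)}$. By Bessel's inequality,
$$
\E|R|^2\le m\,\E|\widehat G|^2\le m\,\E|G|^2=\tau^2N.
$$

To bound the cost, draw $(\widetilde T_1,\dots,\widetilde T_{m\ell})$ afresh from the conditional law of the $m\ell$ patterns given $Y$. Unconditionally, the $\widetilde T_i$ are independent with law $\nu$. Given $X$, each has law $\mu^+$. By \eqref{superadd}, data processing and \eqref{channel},
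$$
m\ell\,\E H(\mu^+|\nu)=\sum_{i\le m\ell}I(\widetilde T_i;X)\le I(X;Y)\le I\Big(X;\frac Xm+G\Big)\le\frac{VN}{2\tau^2m}.
$$
Since $n/\ell=\kappa V$, this is the claim.
\end{proof}

We apply the lemma to a sample $X'$ of height $V'\in[1+\eta,1+2\eta]$, with
\begin{equation}\label{mtau}
m=\Big\lfloor\frac\eta{13\eps}\Big\rfloor,\qquad\tau=\eta^3,
\end{equation}
and denote the remainder by $R'$. Then $\cost(\mu^+)\le C(\eta)\kappa\eps^2=C(\eta)\log\kappa$. By \eqref{sample} and Chebyshev's inequality,
\begin{equation}\label{plusbounds}
\max_{j}\P(X'_j=0)\le\frac1\e+O(\eta),\qquad\P\big(|R'_J|>\tfrac\eta4\big)=O(\eta).
\end{equation}
If $X'_J>0$ and $|R'_J|\le\eta/4$, then $X'_J\ge1+\eta$ and $x_J(\mu^+)\ge1-2\eps+3\eta/(4m)>1+\eps$. Hence $\yield(\mu^+)\le\frac1\e+O(\eta)$. Choosing $\eta$ small and applying Lemma~\ref{lem-change} proves the assertion.\qed

\subsection{A covariance dichotomy}\label{sec-dichotomy}

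To overload a fraction of the slots larger than $1-1/\e$, we would like to step {\em away} from a sparse sample. The rule of Section~\ref{sec-frames} shows that this is not always possible. The following proposition will imply that the only obstruction comes from a part of the sample that can be learned from little information. It does not refer to the access model.

\begin{prop}\label{prop-dichotomy}
Let $U$ and $W$ be jointly distributed random vectors in $\R^N$ with finitely many values and with $\Var U\le N$ and $\Var W\le N$. Let $t\in(0,1/\e]$ and $\theta\in(0,1]$. There is a random variable $Y$, jointly distributed with $(U,W)$, such that $I(U,W;Y)\le2tN$ and such that $w(y)=\E[W|Y=y]$ has at least one of the following properties.
\begin{enumerate}
\item[(i)] $\E\langle U,W-w(Y)\rangle\le\theta N$.
\item[(ii)] There is a coupling of $U$ with a random variable $Y'$, having the law of $Y$, such that
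$$
\E\langle U,w(Y')-\E W\rangle\le-\frac{\theta^4\,tN}{768\log(1/t)}.
$$
\end{enumerate}
\end{prop}

\begin{proof}
We denote by $\|\cdot\|_1$ and $\|\cdot\|_2$ the trace norm and the Hilbert--Schmidt norm, and by $G$ a standard Gaussian vector in $\R^N$.

\smallskip\noindent{\em Step 1: Gaussian observations.} Let $p_u=\P(U=u)>0$, where $u$ ranges over the values of $U$. The function
$$
(\alpha_u)_u\mapsto\E\log\sum_u\e^{\alpha_u+\sqrt t\langle u,G\rangle}-\sum_up_u\alpha_u
$$
is invariant under adding a constant to all $\alpha_u$, and it is at least $\max_u\alpha_u-\sum_up_u\alpha_u$. Hence it has a minimizer. The vanishing of its gradient there says that
$$
\P(U=u\,|\,G_U=g)=\frac{\e^{\alpha_u+\sqrt t\langle u,g\rangle}}{\sum_{u'}\e^{\alpha_{u'}+\sqrt t\langle u',g\rangle}}
$$
defines a coupling of $U$ with a standard Gaussian vector $G_U$. Put
$$
m_U(g)=\E[U|G_U=g],\qquad A(g)=\Cov(U|G_U=g),\qquad\bar A=\E A(G).
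$$
Then $\nabla m_U=\sqrt t\,A$ and $\tr\bar A\le N$.

The logarithmic density of $(U,G_U)$ with respect to the product of its marginals is $\sqrt t\langle u,g\rangle$ plus a function of $u$ plus a function of $g$. Its mean under the product measure is non-positive by Jensen's inequality. Subtracting this mean and integrating by parts, we obtain
\begin{equation}\label{information}
I(U;G_U)\le\sqrt t\,\E\langle m_U(G),G\rangle=t\tr\bar A\le tN.
\end{equation}
Define $G_W$, $m_W$, $B$ and $\bar B$ in the same way from $W$.

\smallskip\noindent{\em Step 2: smoothing makes the covariance nearly constant.} For $r\in[0,1]$, put $A_r(g)=\E A(\sqrt r\,g+\sqrt{1-r}\,G)$, and define $B_r$ likewise. We claim that
\begin{equation}\label{smoothing}
\E\big\|A_r(G)^{1/2}-\bar A^{1/2}\big\|_2^2\le12\,rN\log(1/t),\qquad0<r\le\tfrac12.
\end{equation}
All matrices $A(g)$ have the same range, namely the span of the differences of the values of $U$. We take logarithms on that space. Let
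$$
{\rm D}(P\|Q)=\tr(P\log P-P\log Q-P+Q).
$$
This function of two positive definite matrices is jointly convex \cite{L74}. It satisfies ${\rm D}(P\|Q)\ge\|P^{1/2}-Q^{1/2}\|_2^2$, as one sees from the scalar case by expanding in eigenbases of $P$ and $Q$. It therefore suffices to bound
$$
\Ent(A_r):=\E\,{\rm D}(A_r(G)\|\bar A)=\E\tr\big(A_r(G)\log A_r(G)\big)-\tr(\bar A\log\bar A).
$$
By convexity, this is non-decreasing in $r$.

Let $m_U=\sum_{q\ge0}m_q$ be the expansion in Hermite polynomials, grouped by degree. The gradient $\nabla m_q$ has Hermite degree $q-1$, and $\E\|\nabla m_q(G)\|_2^2=q\,\E|m_q(G)|^2$. Hence
$$
t\,\E\|A_{1/2}(G)\|_2^2=\sum_{q\ge1}q\,2^{1-q}\,\E|m_q(G)|^2\le\Var U\le N.
$$
Applying $y\log y\le y\log(1/t)+ty^2$ and $-y\log y\le1$ to eigenvalues, we get $\Ent(A_{1/2})\le3N\log(1/t)$.

Next, write $G=(G_1+\dots+G_k)/\sqrt k$ with independent standard Gaussian vectors $G_i$, and put $F_i=\E[A_{1/2}(G)|G_1,\dots,G_i]$. Then $\E[F_i|G_i]=A_{1/(2k)}(G_i)$ and $\E[F_{i-1}|G_i]=\bar A$. The martingale property and joint convexity give
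$$
\Ent(A_{1/2})=\sum_{i\le k}\E\,{\rm D}(F_i\|F_{i-1})\ge\sum_{i\le k}\E\,{\rm D}\big(A_{1/(2k)}(G_i)\big\|\bar A\big)=k\Ent(A_{1/(2k)}).
$$
The choice $k=\lfloor1/(2r)\rfloor\ge1/(4r)$ proves \eqref{smoothing}. The same bound holds for $B_r$.

\smallskip\noindent{\em Step 3: the case $\|\bar A^{1/2}\bar B^{1/2}\|_1\le\theta N$.} Generate $G_U$ from $U$ and $G_W$ from $W$, independently given $(U,W)$, and put $Y=(G_U,G_W)$. By conditional independence and \eqref{information},
$$
I(U,W;Y)\le I(U;G_U)+I(W;G_W)\le2tN.
$$
The residuals $U-\E[U|Y]$ and $W-\E[W|Y]$ have covariance matrices at most $\bar A$ and $\bar B$, respectively, since more conditioning reduces the expected conditional covariance. By the Cauchy--Schwarz inequality, their cross-covariance matrix has the form $\bar A^{1/2}Q\bar B^{1/2}$ with a contraction $Q$. Its trace equals $\E\langle U,W-w(Y)\rangle$ and is at most $\|\bar A^{1/2}\bar B^{1/2}\|_1$. So (i) holds.

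\smallskip\noindent{\em Step 4: the case $\|\bar A^{1/2}\bar B^{1/2}\|_1>\theta N$.} Here we take $Y=G_W$, generated from $W$, so that $w=m_W$ and $I(U,W;Y)\le tN$. Put $Y_r=-rG_U+\sqrt{1-r^2}\,G'$ with an independent standard Gaussian vector $G'$, and
$$
\Phi(r)=\E\langle U,m_W(Y_r)-\E W\rangle=\E\langle m_U(G_U),m_W(Y_r)-\E W\rangle.
$$
Then $\Phi(0)=0$, and Gaussian integration by parts gives
\begin{equation}\label{derivative}
\Phi'(r)=-t\,\E\tr\big(A(G_U)B(Y_r)\big)=-t\,\E\tr\big(A_r(G)B_r(-G)\big).
\end{equation}
For the second equality, represent $(G_U,Y_r)$ as $(\sqrt r\,G+\sqrt{1-r}\,G_1,\,-\sqrt r\,G+\sqrt{1-r}\,G_2)$ with independent standard Gaussian vectors $G,G_1,G_2$.

Abbreviate $P=A_r(G)^{1/2}$ and $Q=B_r(-G)^{1/2}$. By the triangle inequality and H\"older's inequality,
$$
\|\bar A^{1/2}\bar B^{1/2}\|_1\le\|PQ\|_1+\|\bar A^{1/2}-P\|_2\|Q\|_2+\|\bar A^{1/2}\|_2\|\bar B^{1/2}-Q\|_2.
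$$
Let $r\le r_0=\theta^2/(192\log(1/t))$. By \eqref{smoothing}, the last two terms have total expectation at most $2N\sqrt{12r\log(1/t)}\le\theta N/2$. Hence $\E\|PQ\|_1\ge\theta N/2$, and
$$
\E\tr(P^2Q^2)=\E\|PQ\|_2^2\ge\frac1N\big(\E\|PQ\|_1\big)^2\ge\frac{\theta^2N}4.
$$
Integrating \eqref{derivative} gives $\Phi(r_0)\le-r_0t\theta^2N/4$. This is (ii) with $Y'=Y_{r_0}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-lower} for $\frac1{\e+1}<\sigma<\frac1\e$}\label{sec-middle}

By duality, Proposition~\ref{prop-dichotomy} splits a sample into a part that can be reached at small cost and a part from which one can step away at small cost.

\begin{lemma}\label{lem-minus}
Let $X$ be a sample of height $V\ge1$, and let $\tau\in(0,1]$ and $\varphi\in(0,1/\e)$. Assume that $t:=768V^2\tau^{-4}\varphi\log(1/\varphi)\le1/\e$. There are tilts $\mu^\circ$ and $\mu^-$, which are functions of $X$ and have cost at most $2\kappa Vt$, such that
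$$
x(\mu^-)=x+\varphi\big(x(\mu^\circ)-X+R\big),\qquad\E|R|^2\le\tau^2N.
$$
\end{lemma}

\begin{proof}
Since $X$ has finitely many values, the tilts that are functions of $X$ and have cost at most $2\kappa Vt$ form a compact convex set $\mathcal T$, which contains $\nu$. Hence
$$
\mathcal R=\Big\{X-x(\mu^\circ)+\frac{x(\mu^-)-x}\varphi\colon\mu^\circ,\mu^-\in\mathcal T\Big\}
$$
is a compact convex set of $\R^N$-valued functions of $X$. We show that
\begin{equation}\label{dual}
\min_{R\in\mathcal R}\E\langle U,R\rangle\le\tau N\qquad\text{for every function $U$ of $X$ with }\E|U|^2\le N.
\end{equation}
This suffices. Indeed, the element $R_0$ of $\mathcal R$ with the smallest $L^2$-norm satisfies $\E\langle R_0,R\rangle\ge\E|R_0|^2$ for all $R\in\mathcal R$. If $R_0\ne0$, then \eqref{dual} for $U=(N/\E|R_0|^2)^{1/2}R_0$ gives $\E|R_0|^2\le\tau^2N$.

To prove \eqref{dual}, apply Proposition~\ref{prop-dichotomy} to $U$ and $W=X/\sqrt V$ with $\theta=\tau/\sqrt V$. We may realize $Y$ as an observation of $X$. By \eqref{posterior}, the tilt $\pi_Y$ has load vector $\sqrt V\,w(Y)$ and cost at most $2\kappa Vt$.

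In case (i), take $\mu^\circ=\E[\pi_Y|X]$ and $\mu^-=\nu$. Then $\E\langle U,R\rangle=\sqrt V\,\E\langle U,W-w(Y)\rangle\le\tau N$.

In case (ii), generate $Y'$ from $U$ according to the coupling, and take $\mu^\circ=\nu$ and $\mu^-=\E[\pi_{Y'}|X]$. Since $Y'$ has the law of $Y$, we have $\mu^-\in\mathcal T$. By \eqref{sample} and since $t\ge\varphi$,
$$
\E\langle U,R\rangle=\E\langle U,X-x\rangle+\frac{\sqrt V}\varphi\,\E\langle U,w(Y')-\E W\rangle\le\sqrt V N\Big(1-\frac{\log(1/\varphi)}{\log(1/t)}\Big)\le0.
$$
This proves \eqref{dual}.
\end{proof}

Let $m$, $\tau$, $X'$, $R'$ and $\mu^+$ be as in \eqref{mtau} and \eqref{plusbounds}. Apply Lemma~\ref{lem-minus} to a sample $X$ of height $V\in[1/\eta,2/\eta]$, independent of $X'$, with the same $\tau$ and with $\varphi=2/(\eta m)$. For fixed $\eta$, the number $\varphi$ has order $\eps$. So the lemma applies for large $\kappa$, and both tilts
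$$
\mu^\circ\qquad\text{and}\qquad\mu=\tfrac12(\mu^-+\mu^+)
$$
have cost at most $C(\eta)\,\eps\kappa\log\kappa$. We show that one of them has small yield.

Put $\xi=\P(x_J(\mu^\circ)\ge\eta)$. Directly from the definition of the yield,
\begin{equation}\label{yield1}
\yield(\mu^\circ)\le\xi+O(\eta).
\end{equation}
For the second tilt, we have
$$
2m\big(x(\mu)-x\big)=\frac2\eta\big(x(\mu^\circ)-X+R\big)+X'-x+R'.
$$
By \eqref{sample} and Chebyshev's inequality, the event $\{X_J=0,\ |R_J|\le\eta^2/8,\ |R'_J|\le\eta/4\}$ has probability $1-O(\eta)$. On this event,
$$
2m\big(x_J(\mu)-x_J\big)\ge\frac2\eta\,x_J(\mu^\circ)+X'_J-1-\frac\eta2.
$$
The right-hand side is at least $\eta/2$ if $x_J(\mu^\circ)\ge\eta$ or if $X'_J>0$. In either case, $x_J(\mu)\ge1-2\eps+\eta/(4m)>1+\eps$. Since $X'$ is independent of $X$, the first bound in \eqref{plusbounds} gives
\begin{equation}\label{yield2}
\yield(\mu)\le\P\big(x_J(\mu^\circ)<\eta,\ X'_J=0\big)+O(\eta)\le\frac{1-\xi}\e+O(\eta).
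\end{equation}
For every $\xi\in[0,1]$ we have $\min\{\xi,\frac{1-\xi}\e\}\le\frac1{\e+1}$. By \eqref{yield1} and \eqref{yield2}, one of the two tilts therefore has yield at most $\frac1{\e+1}+O(\eta)$. We choose $\eta$ small and apply Lemma~\ref{lem-change}. This completes the proof of Theorem~\ref{thm-lower}.\qed

\subsection{Proof of Theorem~\ref{thm-many}(i)}\label{sec-many}

For large $b$, we can step away from a whole sparse sample by changing the density linearly. The patterns for which this change could be too large have small total probability, and we treat them separately. Put
$$
\varphi=8\eps,\qquad\alpha=\eta^3,\qquad L=\eta^2/\varphi,\qquad\lambda=\frac n\kappa\,\nu,
$$
and assume that $b\ge9\eta^{-6}\eps\kappa$. Note that $\int T\,\d\lambda=x$.

For a function $v\colon\{0,1\}^N\to[0,1]$, let $\Lambda_v=\int v(T)\,TT^{\top}\d\lambda$. By \eqref{loads}, $\tr\Lambda_v\le N$. Choose $v$ to minimize
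$$
\log\det(\Lambda_v+\alpha\,\Id)+L\int(1-v)\,\d\lambda,
$$
and put $\Lambda=\Lambda_v$ and $K=(\Lambda+\alpha\,\Id)^{-1}$. Differentiating with respect to $v(T)$, and comparing with the constant function $1$, we find
\begin{equation}\label{outliers}
\langle T,KT\rangle\le L\quad\text{if }v(T)\nu(T)>0,\qquad\int(1-v)\,\d\lambda\le\frac{N\log(1+1/\alpha)}L\le\frac{\varphi N}{\eta^5}.
\end{equation}

In this section, let $X$ be $1/\eta$ times the sum of the points of a Poisson process on $\{0,1\}^N$ with intensity $\eta v\lambda$. Its mean is $x^v=\int vT\,\d\lambda$, its covariance matrix is $\Lambda/\eta$, and $\P(X_j>0)\le\eta$. Define the random functions
$$
f(T)=-\langle T,K(X-x^v)\rangle,\qquad\bar f=f\,\1\{\varphi|f|\le\tfrac12\},\qquad\varrho=1+\varphi\,(v\bar f+1-v)\ge\tfrac12.
$$
Our tilt is $\mu=\varrho\nu/\bar\varrho$, where $\bar\varrho=\int\varrho\,\d\nu$. Since $K\Lambda K\le K$, we obtain from \eqref{outliers}
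\begin{equation}\label{truncation}
\E f(T)^2\le\frac{\langle T,KT\rangle}\eta,\qquad\E|f(T)-\bar f(T)|\le2\varphi\,\E f(T)^2\le2\eta\quad\text{if }v(T)\nu(T)>0.
\end{equation}

\smallskip\noindent{\em The yield.} Using $\Lambda K=\Id-\alpha K$, we compute
$$
\bar\varrho\,x(\mu)=x+\varphi\,(x-X+R+R'),\qquad R=\alpha K(X-x^v),\qquad R'=\int v(\bar f-f)T\,\d\lambda.
$$
Here $\E|R|^2\le\alpha^2\tr K/\eta\le\eta^2N$, and $\E|R'_j|\le2\eta$ by \eqref{truncation}. Thus $\E|R_J+R'_J|\le3\eta$. Moreover,
$$
\frac{|\bar\varrho-1|}\varphi\le\frac\kappa n\big|\langle x^v,K(X-x^v)\rangle\big|+\int v|f-\bar f|\,\d\nu+\frac\kappa n\int(1-v)\,\d\lambda.
$$
The first term has second moment at most $(\kappa/n)^2N/(\alpha\eta)$, which tends to zero as $N\to\infty$. The second has mean at most $2\eta$. The third is at most $\eta$, by \eqref{outliers} and the assumption on $b$. Hence $\E|\bar\varrho-1|\le4\eta\varphi$.

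By Markov's inequality, with probability $1-O(\eta)$ we have $X_J=0$, $|R_J+R'_J|\le\frac18$ and $|\bar\varrho-1|\le\eps$. In that case
$$
x_J(\mu)\ge\frac{1-2\eps+8\eps(\frac78-2\eps)}{1+\eps}>1+\eps.
$$
So $\yield(\mu)=O(\eta)$.

\smallskip\noindent{\em The cost.} We bound the relative entropy by the $\chi^2$-divergence and use the convexity of the square:
$$
H(\mu|\nu)\le\int\Big(\frac\varrho{\bar\varrho}-1\Big)^2\d\nu\le4\int(\varrho-1)^2\,\d\nu\le4\varphi^2\int(vf^2+1-v)\,\d\nu.
$$
Now $\int v\langle T,KT\rangle\,\d\lambda=\tr(\Lambda K)\le N$. Together with \eqref{outliers} and \eqref{truncation}, this gives
$$
\cost(\mu)\le4\varphi^2\kappa\Big(\frac1\eta+\frac\varphi{\eta^5}\Big)\le C(\eta)\log\kappa.
$$
Given $\sigma\in(0,1)$, we choose $\eta$ small and apply Lemma~\ref{lem-change}.\qed

\end{document}
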